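\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\brho}{\bar\rho}
\allowdisplaybreaks

\title{Optimal Acceleration of Monotone Operator Splitting\\
with a Limited Number of Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the sum of a monotone and a $\mu$-strongly monotone operator, the accelerated Chambolle--Pock and Davis--Yin methods and Fast Douglas--Rachford Splitting reach squared error $\mc O(1/N^2)$ by changing the resolvent stepsize at every iteration. In practice, each new stepsize can cost a matrix factorization. We determine how much of this variation is necessary. We find the exact minimax error of deterministic methods under an arbitrary restriction on their stepsizes. With $K$ distinct stepsizes, the optimal rate is $(1+o(1))\,\ell_K/(4\mu^2N^2)$ uniformly in $K$, where $\ell_0=4\mu^2N^2$ and $\ell_j=1+\log\ell_{j-1}$. Thus $\log^*N+\mc O(1)$ stepsizes are necessary and sufficient for acceleration. With one stepsize that does not depend on $N$, no deterministic method improves on order $1/N$. For convex minimization, in contrast, one such stepsize is enough to attain the optimal rate with the optimal leading constant.
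\end{abstract}

\section{Introduction}
This paper studies the monotone inclusion
\begin{equation}\label{eq:mi}
\underset{x\in\R^d}{\text{find}}\quad 0\in(\A+\B)x,
\end{equation}
in which $\A$ and $\B$ are maximal monotone and $\B$ is $\mu$-strongly monotone, $\mu>0$. Taking $\A=\partial f$ and $\B=\partial g$ gives the special case
\begin{equation}\label{eq:min}
\underset{x\in\R^d}{\text{minimize}}\quad f(x)+g(x),
\end{equation}
with $f,g$ closed, convex, and proper and $g$ $\mu$-strongly convex. Splitting methods access the two operators through their resolvents $\J_{\gamma\A}=(\I+\gamma\A)^{-1}$ and $\J_{\gamma\B}=(\I+\gamma\B)^{-1}$.

Douglas--Rachford and Peaceman--Rachford splitting \cite{LM} keep the stepsize $\gamma$ fixed, and their averaged iterates have squared distance $\mc O(1/N)$ to the solution. Chambolle and Pock \cite{CP} and Davis and Yin \cite{DY} obtained $\mc O(1/N^2)$ by letting the stepsize decrease. Chari, Jang, Ryu, and A\c{c}\i{}kme\c{s}e \cite{FDR} recently proved that this rate is optimal and attained the best leading constant with Fast Douglas--Rachford Splitting (FDR). They regard this \emph{stepsize acceleration} as a mechanism separate from Nesterov's momentum, and they ask for a principled account of the difference.

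The difference has a practical cost. A resolvent is often evaluated by solving a linear system whose matrix depends on $\gamma$. Solvers factor this matrix once and reuse the factors for many iterations \cite{Boyd,SCS,OSQP}. The three accelerated methods above use a new stepsize, and hence a new factorization, at every iteration. The lower bound of \cite{FDR} does not say whether this can be avoided, since it holds for all stepsizes alike. We therefore ask whether some other device can replace the change of stepsize and, if not, how many stepsizes acceleration requires.

\paragraph{Contributions.}
We answer both questions. Write $R^2=\|x_0-x_\star\|^2+\|u_0-u_\star\|^2$ for the initial primal-dual error and $\hat x_N$ for the output.

First, we find the exact value of every stepsize schedule. If the resolvent of $\B$ is evaluated with stepsizes $\gamma_1,\dots,\gamma_N$, then the best possible guarantee is
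\[
\|\hat x_N-x_\star\|^2\le\frac{R^2}{a_N},\qquad
a_0=1,\quad a_k=a_{k-1}+4\mu(1+\mu\gamma_k)\min\Big\{\frac1{\gamma_k},\,\gamma_ka_{k-1}\Big\}.
\]
A new method that stores two vectors attains it (Theorem~\ref{thm:upper}). No deterministic method does better, even if it chooses its stepsizes adaptively, $\A$ is known, and $\B$ is affine (Theorem~\ref{thm:lower}). In particular, momentum, anchoring, and Anderson or Krylov acceleration cannot improve the order $1/N$ when the stepsizes are bounded below.

Second, we optimize over schedules with at most $K$ distinct values (Theorem~\ref{thm:K}). Uniformly in $K$, the minimax error is
\[
(1+o(1))\,\frac{\ell_K\,R^2}{4\mu^2N^2},\qquad \ell_0=4\mu^2N^2,\quad \ell_j=1+\log\ell_{j-1}.
\]
The rate $\mc O(1/N^2)$ is therefore attainable if and only if $K\ge\log^*N-\mc O(1)$, and the leading constant of FDR is attainable if and only if $K-\log^*N\to\infty$.

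Finally, we show that the obstruction is absent for Problem~\eqref{eq:min}. There, momentum at a single stepsize reproduces the rate of FDR, including its leading constant (Theorem~\ref{thm:convex}). Momentum can thus replace stepsize acceleration for minimization, and it provably cannot for monotone inclusions.

\subsection{Notation and preliminaries}
We follow the terminology of \cite{BC}. An operator $\T$ is \emph{$\nu$-strongly monotone}, where $\nu\ge0$, if $\langle v-v',y-y'\rangle\ge\nu\|y-y'\|^2$ whenever $v\in\T y$ and $v'\in\T y'$. It is \emph{affine} if its graph is an affine subspace of $\R^d\times\R^d$; such an operator may be set-valued. By Minty's theorem \cite{Minty}, a monotone operator $\T$ is maximal if and only if $\I+\T$ is surjective, and its resolvents are then single-valued and defined everywhere. The normal cone operator of a closed convex set $C$ is $\mc N_C$.

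A \emph{primal-dual solution} of \eqref{eq:mi} is a pair $(x_\star,u_\star)$ with
\[
u_\star\in\B x_\star,\qquad -u_\star\in\A x_\star .
\]
We assume that one exists. Our upper bounds hold for every choice of $u_\star$.

It is convenient to work with the \emph{penalty} $\rho=1/\gamma$ in place of the stepsize. Define
\[
m(a,\rho)=\min\{\rho,\,a/\rho\}\le\sqrt a .
\]
For a schedule $\rho_1,\dots,\rho_N>0$, put $\brho_k=\rho_k+2\mu$. The recurrence above reads $a_0=1$ and
\begin{equation}\label{eq:rec}
a_k=a_{k-1}+4\mu\Big(1+\frac{\mu}{\rho_k}\Big)m(a_{k-1},\rho_k)
=\begin{cases}
a_{k-1}\,\brho_k^2/\rho_k^2, & a_{k-1}<\rho_k^2,\\
a_{k-1}+\brho_k^2-\rho_k^2, & a_{k-1}\ge\rho_k^2 .
\end{cases}
\end{equation}
The increment is nondecreasing in $a_{k-1}$. As a function of $\rho_k$, it increases up to $\rho_k=\sqrt{a_{k-1}}$ and decreases afterwards. Hence
\begin{equation}\label{eq:speed}
\sqrt{a_k}\le\sqrt{a_{k-1}}+2\mu,\qquad\text{with equality when }\rho_k=\sqrt{a_{k-1}} .
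\end{equation}

Logarithms are natural, and $\log^*t$ is the number of times $\log$ must be applied to $t$ to reach a value at most $1$. In asymptotic statements, $\mu$ is fixed and $N\to\infty$.

\subsection{Stepsize acceleration and the oracle model}\label{ss:model}
The following two results describe the situation when stepsizes are unrestricted. We use them only for comparison.

\begin{fact}[{\cite[Theorem~1]{FDR}}]
FDR, whose stepsizes are $2N\mu/(1+4kN\mu^2)$ for $k=0,\dots,N$, evaluates each resolvent $N$ times and guarantees $\|\hat x_N-x_\star\|^2\le R^2/(1+4N^2\mu^2)$.
\end{fact}
That theorem is stated for \eqref{eq:min}, but its proof uses only monotonicity and covers \eqref{eq:mi}.

\begin{fact}[{\cite[Theorem~3]{FDR}}]\label{fact:lb}
Let $d\ge4N+4$. For each deterministic method that makes $2N$ proximal evaluations in total, some instance of \eqref{eq:min} has $\|\hat x_N-x_\star\|^2\ge R^2/(1+2N\mu)^2$.
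\end{fact}

\paragraph{Oracle model.}
A \emph{deterministic $N$-call method} is given $\mu$, $x_0$, $u_0$, and the entire operator $\A$. For $k=1,\dots,N$, it selects a penalty $\rho_k>0$ and a vector $z_k\in\R^d$, and it receives the unique pair $(y_k,v_k)$ with
\begin{equation}\label{eq:oracle}
v_k\in\B y_k,\qquad \rho_ky_k+v_k=z_k .
\end{equation}
This is the same as receiving $y_k=\J_{\B/\rho_k}(z_k/\rho_k)$. It then outputs $\hat x_N$. The queries and the output may be arbitrary functions of the information received so far. As in \cite{FDR}, the method is not told $R$. Free access to $\A$ only strengthens our lower bounds; our algorithms evaluate its resolvent $N+1$ times.

Let $\mc S\subseteq(0,\infty)^N$ be a nonempty set of permitted schedules. The \emph{minimax error} $\mc E(\mc S)$ is the infimum of the numbers $C$ for which some method, whose penalty sequence always lies in $\mc S$, guarantees $\|\hat x_N-x_\star\|^2\le CR^2$ on every instance of \eqref{eq:mi} in every dimension. We write $\mc E_K(N)$ when $\mc S$ consists of all schedules with at most $K$ distinct values. These values may be chosen adaptively and revisited in any order.

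\subsection{Prior works}
The closest work is \cite{FDR}, from which we take the problem class and the performance measure. Lorenz and Tran-Dinh \cite{LT} and Atenas et al.\ \cite{ABDT} prove convergence of Douglas--Rachford splitting with varying stepsizes, and the former also point out the cost of refactorization. Under additional cocoercivity or Lipschitz assumptions, tight linear rates at a constant stepsize are obtained in \cite{RTBG,BRT}. Reusing a few shifts to save factorizations is standard for ADI and rational Krylov methods \cite{Penzl,Guttel}. We know of no earlier oracle lower bound for \eqref{eq:mi} that depends on which stepsizes are used.

For the fixed-point residual, anchoring accelerates at a constant stepsize \cite{Kim,Lieder}, and Park and Ryu \cite{PR} proved it exactly optimal among deterministic methods. Jia, Shehu, and Yao \cite{JSY} study the corresponding question for Anderson acceleration. Our results show that the distance to the solution behaves differently.

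For \eqref{eq:min}, constant-stepsize acceleration is known in several forms. Patrinos, Stella, and Bemporad \cite{PSB} assume that one term is quadratic, and Abbaszadehpeivasti and Zamani \cite{AZ} conjecture a rate beyond that case. The fast ADMM of Goldstein et al.\ \cite{GOSB} assumes, among other things, that both terms are strongly convex. FISTA on the dual problem \cite{BT,GOSB} has order $1/N^2$, but it evaluates $\nabla g^*$ and has a larger constant. Theorem~\ref{thm:convex} adds the optimal leading constant with one finite proximal stepsize.

Our proofs use several known ideas. Updating an ellipsoid that contains an unknown point goes back to set-membership estimation \cite{Schweppe}, and a related construction with balls is the geometric descent method \cite{BLS}. The lower bound is a resisting oracle \cite{NY} written in Minty's coordinates \cite{Minty}. Section~\ref{s:convex} uses the averaging of accelerated proximal and gradient methods \cite{Guler,AT}, the transfer of strong convexity between the two terms as in \cite{BR}, and a time-varying form of the off-by-one inequality of \cite{LRP}.

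\section{Ellipsoidal Peaceman--Rachford Splitting}\label{s:method}
The \emph{state} of our method is a tuple $S=(x,w,a,c)$ of two vectors and two scalars. Let $\T$ be maximal monotone and $\nu$-strongly monotone; we take $\nu=0$ for $\A$ and $\nu=\mu$ for $\B$. Given a penalty $\rho>0$ and a scalar $c_+$, the \emph{half-step} $\mathsf H_\T(S;\rho,c_+)=(x_+,w_+,a_+,c_+)$ is
\begin{equation}\label{eq:half}
\begin{aligned}
a_+&=a+2\nu(c+c_+), &
\delta&=\J_{\T/\rho}(x+w/\rho)-x,\\
s&=\frac{(c+c_+)(\rho+2\nu-c_+)}{a_+-c_+^2},\qquad &
x_+&=x+s\delta,\\
t&=c+c_+-c_+s, &
w_+&=-w+t\delta .
\end{aligned}
\end{equation}
The half-step is \emph{admissible} if
\begin{equation}\label{eq:adm}
0\le c\le m(a,\rho),\qquad 0\le c_+\le m(a_+,\rho+2\nu).
\end{equation}
In that case $c_+^2\le a_+$, and equality forces $c_+=\rho+2\nu$. When equality holds we set $s=0$.

\emph{Ellipsoidal Peaceman--Rachford Splitting} (EPR) starts from $S_0=(x_0,-u_0,1,0)$ and computes
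\begin{equation}\tag{EPR}\label{eq:EPR}
\begin{aligned}
S_{k-1/2}&=\mathsf H_\A(S_{k-1};\sigma_k,c_k), && k=1,\dots,N+1,\\
S_k&=\mathsf H_\B(S_{k-1/2};\rho_k,b_k), && k=1,\dots,N,
\end{aligned}
\end{equation}
with $c_{N+1}=0$. The output $\hat x_N$ is the first component of $S_{N+1/2}$. Put $b_0=0$. We use two rules for the remaining parameters.

\emph{Schedule rule.} Given $\rho_1,\dots,\rho_N$, compute $a_k$ from \eqref{eq:rec} and set
\[
c_k=m(a_{k-1},\rho_k),\quad b_k=\frac{\brho_k}{\rho_k}c_k\quad(k\le N),\qquad
\sigma_k=\begin{cases}\rho_k,& b_{k-1}\le c_k,\\ \brho_{k-1},& b_{k-1}>c_k\end{cases}\quad(k\le N+1).
\]

\emph{Menu rule.} Given a finite nonempty set $P\subset(0,\infty)$, define
\begin{equation}\label{eq:menu}
h_P(a)=\max_{\rho\in P}m(a,\rho),\qquad \alpha_0=1,\qquad \alpha_k=\alpha_{k-1}+4\mu\,h_P(\alpha_{k-1}).
\end{equation}
For $k\le N+1$, let $\sigma_k\in P$ attain $h_P(\alpha_{k-1})$. For $k\le N$, set $\rho_k=\sigma_k$ and $b_k=c_k=h_P(\alpha_{k-1})$.

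\begin{theorem}\label{thm:upper}
Let $N\ge1$ and let $(x_\star,u_\star)$ be a primal-dual solution of \eqref{eq:mi}. The output of \ref{eq:EPR} satisfies
\[
\|\hat x_N-x_\star\|^2\le\frac{R^2}{a_N}\ \text{ under the schedule rule},\qquad
\|\hat x_N-x_\star\|^2\le\frac{R^2}{\alpha_N}\ \text{ under the menu rule}.
\]
\end{theorem}

\paragraph{Discussion.}
The schedule rule will turn out to be exactly optimal. The menu rule gives up the factor $1+\mu/\rho_k$ in \eqref{eq:rec}, and in exchange it evaluates \emph{both} resolvents only at penalties in $P$. When $\nu=0$ and $c=c_+=\rho$, the half-step maps $x+w/\rho$ to its image under the reflected resolvent, as in Peaceman--Rachford splitting. The second vector in the state allows the method to keep making progress when the available penalty is far from the ideal value $\sqrt a$.

\subsection{Proof of Theorem~\ref{thm:upper}}
For a state $S=(x,w,a,c)$ and a vector $w_\star$, define the Lyapunov function
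\[
\mc V(S;w_\star)=a\|x-x_\star\|^2+2c\langle x-x_\star,w-w_\star\rangle+\|w-w_\star\|^2 .
\]
The inequality $\mc V\le R^2$ confines $(x_\star,w_\star)$ to a possibly degenerate ellipsoid centered at $(x,w)$.

\begin{lemma}\label{lem:half}
If $w_\star\in\T x_\star$ and $S_+=\mathsf H_\T(S;\rho,c_+)$ is admissible, then $\mc V(S_+;-w_\star)\le\mc V(S;w_\star)$.
\end{lemma}

\begin{proof}
Write $X=x-x_\star$, $U=w-w_\star$, $\beta=c+c_+$, and $\brho=\rho+2\nu$. The definition of $\delta$ gives $w-\rho\delta\in\T(x+\delta)$. By strong monotonicity,
\begin{align*}
0\le\Gamma&:=\langle X+\delta,U-\rho\delta\rangle-\nu\|X+\delta\|^2\\
&=\langle X,U\rangle-\nu\|X\|^2-\brho\langle X,\delta\rangle+\langle U,\delta\rangle-\tfrac12(\rho+\brho)\|\delta\|^2 .
\end{align*}
The coefficients in \eqref{eq:half} satisfy $c_+s+t=\beta$ and $a_+s+c_+t=\beta\brho$, also when $a_+=c_+^2$. Since $x_+-x_\star=X+s\delta$ and $w_++w_\star=-U+t\delta$,
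\[
\mc V(S_+;-w_\star)=a_+\|X\|^2-2c_+\langle X,U\rangle+\|U\|^2+2\beta\brho\langle X,\delta\rangle-2\beta\langle U,\delta\rangle+\beta(\brho s+t)\|\delta\|^2 .
\]
Adding $2\beta\Gamma$ yields
\[
\mc V(S_+;-w_\star)+2\beta\Gamma=\mc V(S;w_\star)-\beta\,\tau\,\|\delta\|^2,\qquad \tau=\rho+\brho-\brho s-t .
\]
So it suffices to prove $\tau\ge0$. Note that $\tau=(\rho-c)+(\brho-c_+)(1-s)$. If $a_+=c_+^2$, then $\tau=\rho-c\ge0$. Otherwise, using $a_+=a+(\brho-\rho)\beta$ in the last step,
\begin{align*}
(a_+-c_+^2)\,\tau&=(\rho-c)(a_+-c_+^2)+(\brho-c_+)\big(a_+-c_+^2-\beta(\brho-c_+)\big)\\
&=(\rho-c)(a_+-\brho c_+)+(\brho-c_+)(a_+-\beta\brho+\rho c_+)\\
&=(\rho-c)(a_+-\brho c_+)+(\brho-c_+)(a-\rho c).
\end{align*}
All four factors are nonnegative by \eqref{eq:adm}.
\end{proof}

We next check that all half-steps of \ref{eq:EPR} are admissible. A half-step for $\A$ leaves the scalar $a$ unchanged, and the $k$th half-step for $\B$ increases it by $2\mu(c_k+b_k)$.

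\smallskip\noindent\underline{Case 1}: schedule rule. Here $2\mu(c_k+b_k)$ is the increment in \eqref{eq:rec}, so the scalars of $S_k$ are $(a_k,b_k)$. If $a_{k-1}\ge\rho_k^2$, then $b_k=\brho_k$ and $a_k\ge\brho_k^2$. If $a_{k-1}<\rho_k^2$, then $b_k=a_k/\brho_k$ and $a_k<\brho_k^2$. In both cases $b_k=m(a_k,\brho_k)$, so the half-steps for $\B$ are admissible. The choice of $\sigma_k$ then gives $m(a_{k-1},\sigma_k)=\max\{b_{k-1},c_k\}$, so the half-steps for $\A$ are admissible too.

\smallskip\noindent\underline{Case 2}: menu rule. The scalars of $S_k$ are $(\alpha_k,b_k)$. We have $c_k=m(\alpha_{k-1},\rho_k)$, $b_k\le\brho_k$, and $\brho_kb_k\le\alpha_{k-1}+2\mu b_k\le\alpha_k$. This covers the half-steps for $\B$. Since $h_P$ is nondecreasing, $\max\{b_{k-1},c_k\}\le h_P(\alpha_{k-1})=m(\alpha_{k-1},\sigma_k)$. This covers the half-steps for $\A$.

\smallskip
Lemma~\ref{lem:half}, applied alternately with $-u_\star\in\A x_\star$ and $u_\star\in\B x_\star$, now gives
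\begin{equation}\label{eq:chain}
\mc V(S_{N+1/2};u_\star)\le\mc V(S_N;-u_\star)\le\dots\le\mc V(S_{1/2};u_\star)\le\mc V(S_0;-u_\star)=R^2 .
\end{equation}
As $c_{N+1}=0$, the left side is at least $a_N\|\hat x_N-x_\star\|^2$ in Case 1 and at least $\alpha_N\|\hat x_N-x_\star\|^2$ in Case 2. \qed

\section{Matching lower bound}\label{s:lower}
The first bound of Theorem~\ref{thm:upper} cannot be improved for any schedule. The proof needs no span condition.

\begin{theorem}\label{thm:lower}
Let $N\ge1$, $d\ge4N+4$, and $x_0,u_0\in\R^d$. Fix a subspace $V\subset\R^d$ such that $V$ and $V^\perp$ have dimension at least $2N+2$, and let $\A=\mc N_{x_0+V}-u_0$. For every deterministic $N$-call method, there are an affine, maximal monotone, $\mu$-strongly monotone operator $\B$ and a primal-dual solution $(x_\star,u_\star)$ with $R>0$ such that
\[
\|\hat x_N-x_\star\|^2\ge\frac{R^2}{a_N}.
\]
Here $a_N$ is computed by \eqref{eq:rec} from the penalties that the method uses on this instance.
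\end{theorem}

\begin{corollary}\label{cor:exact}
For every nonempty $\mc S\subseteq(0,\infty)^N$,
\[
\mc E(\mc S)=\inf_{(\rho_1,\dots,\rho_N)\in\mc S}\ \frac1{a_N(\rho_1,\dots,\rho_N)} .
\]
If all permitted penalties are at most $\rho$, then $\mc E(\mc S)\ge1/\big(1+4\mu(\rho+\mu)N\big)$.
\end{corollary}
\begin{proof}
The formula combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. The last claim holds because the increment in \eqref{eq:rec} is at most $4\mu(\rho_k+\mu)$.
\end{proof}

For unrestricted schedules, \eqref{eq:speed} gives the value $1/(1+2N\mu)^2$, which is the expression in Fact~\ref{fact:lb}. Since \ref{eq:EPR} makes $2N+1$ evaluations, this does not decide the conjecture of \cite{FDR} on methods with exactly $2N$ evaluations.

\subsection{An affine extension lemma}
For a pair $\xi=(y,v)\in\R^d\times\R^d$, let
\[
\Phi(\xi)=\langle y,v\rangle-\mu\|y\|^2 .
\]
Call a set $G$ of pairs \emph{$\mu$-monotone} if $\Phi(\xi-\xi')\ge0$ for all $\xi,\xi'\in G$. Given $\rho>-\mu$, put
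\[
\brho=\rho+2\mu,\qquad \kappa=\brho^2-\rho^2>0,\qquad Z\xi=\rho y+v,\qquad W\xi=\brho y-v .
\]
For every subspace $F\subseteq\R^d$, the map $\xi\mapsto(Z\xi,W\xi)$ is a linear bijection of $F\times F$. Expanding the squares gives
\begin{equation}\label{eq:minty}
\|Z\xi\|^2-\|W\xi\|^2=\frac{\kappa}{\mu}\,\Phi(\xi).
\end{equation}

\begin{lemma}\label{lem:ext}
Let $E\subseteq F$ be subspaces of $\R^d$. Let $G\subseteq F\times F$ be a $\mu$-monotone affine set, possibly empty, and let $\zeta\in F\times F$ satisfy $\Phi(\xi-\zeta)\ge0$ for all $\xi\in G$. Suppose $Z(G\cup\{\zeta\})\subseteq E$. Then there is a $\mu$-monotone affine set $G_+\subseteq F\times F$ that contains $G\cup\{\zeta\}$ and satisfies $Z(G_+)=E$.
\end{lemma}

\begin{proof}
Let $H$ be the affine hull of $G\cup\{\zeta\}$. A nonzero difference of two points of $H$ is either a difference of two points of $G$ or a multiple of $\xi-\zeta$ for some $\xi\in G$. Since $\Phi$ is a quadratic form, $H$ is $\mu$-monotone. By \eqref{eq:minty}, the rule $Z\xi\mapsto W\xi$, $\xi\in H$, defines a nonexpansive affine map from $Z(H)$ to $F$. Compose it with the orthogonal projection onto the affine set $Z(H)$ to obtain a nonexpansive affine map $L\colon E\to F$. By \eqref{eq:minty} again, $G_+=\{\xi: Z\xi\in E,\ W\xi=L(Z\xi)\}$ has the required properties.
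\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
After a translation we may assume $x_0=u_0=0$, so $\A=\mc N_V$. We answer the queries one at a time and choose $\B$ at the end. At each stage, part of the solution has been fixed, and a primal component of squared length $\varepsilon_k$ is still undetermined. Each query is paid for either by revealing some of that component or by lengthening the dual solution.

After $k$ answers, we maintain a subspace $E_k$, a set of pairs $G_k$, a pair $\zeta_k=(\bar x_k,\bar u_k)$, and a number $\varepsilon_k>0$ with the following properties.
\begin{enumerate}
\item[(i)] $E_k=(E_k\cap V)\oplus(E_k\cap V^\perp)$, both summands have dimension at most $2k$, $\bar x_k\in E_k\cap V$, and $\bar u_k\in E_k\cap V^\perp$.
\item[(ii)] $G_k\subseteq E_k\times E_k$ is affine and $\mu$-monotone, and it contains all answers given so far.
\item[(iii)] $\Phi(\xi-\zeta_k)\ge\mu\varepsilon_k$ for all $\xi\in G_k$.
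\item[(iv)] $\|\bar x_k\|^2=1-\varepsilon_k$ and $\|\bar u_k\|^2=a_k\varepsilon_k-a_0$.
\end{enumerate}
Initially $E_0=\{0\}$, $G_0=\varnothing$, $\zeta_0=(0,0)$, and $\varepsilon_0=1$.

\paragraph{Answering a query.}
Let the $k$th query be $(\rho,z)$, and define $\brho,\kappa,Z,W$ from this $\rho$. Let $E$ be the span of $E_{k-1}$ and the projections of $z$ onto $V$ and $V^\perp$. Choose $\Delta=(\Delta_x,\Delta_u)$ with $\Delta_x\in V\cap E^\perp$ and $\Delta_u\in V^\perp\cap E^\perp$, and choose $\varepsilon_k$, as follows. Both subspaces are nonzero by (i).

\smallskip\noindent\underline{Case 1}: $a_{k-1}<\rho^2$. Take
\[
\varepsilon_k=\varepsilon_{k-1}\rho^2/\brho^2,\qquad \|\Delta_x\|^2=\varepsilon_{k-1}-\varepsilon_k,\qquad \Delta_u=0 .
\]
\noindent\underline{Case 2}: $a_{k-1}\ge\rho^2$. Take
\[
\varepsilon_k=\varepsilon_{k-1},\qquad \Delta_x=0,\qquad \|\Delta_u\|^2=\kappa\,\varepsilon_{k-1}.
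\]
Set $\zeta_k=\zeta_{k-1}+\Delta$ and $E_k=E+\operatorname{span}\{\Delta_x,\Delta_u\}$. Then (i) holds. By \eqref{eq:rec}, the product $a_k\varepsilon_k$ is unchanged in Case 1 and increases by $\kappa\varepsilon_{k-1}$ in Case 2, so (iv) holds. In both cases $Z\Delta$ and $W\Delta$ are orthogonal to $E$, and
\begin{equation}\label{eq:lengths}
\|W\Delta\|^2=\kappa\,\varepsilon_{k-1},\qquad \|Z\Delta\|^2=\kappa\,\varepsilon_k .
\end{equation}

Define an intermediate pair $\zeta^\circ\in E_k\times E_k$ by
\[
Z\zeta^\circ=Z\zeta_{k-1},\qquad W\zeta^\circ=W\zeta_k .
\]
For $\xi\in G_{k-1}$, the vector $W(\xi-\zeta_{k-1})$ lies in $E$ and is therefore orthogonal to $W\Delta$. By \eqref{eq:minty}, \eqref{eq:lengths}, and (iii),
\[
\Phi(\xi-\zeta^\circ)=\Phi(\xi-\zeta_{k-1})-\mu\varepsilon_{k-1}\ge0 .
\]
Lemma~\ref{lem:ext} with $F=E_k$ provides a $\mu$-monotone affine set $G_k\subseteq E_k\times E_k$ that contains $G_{k-1}\cup\{\zeta^\circ\}$ and has $Z(G_k)=E$. Since $z\in E$, some $\xi\in G_k$ has $Z\xi=z$. We return this pair as the answer, so (ii) holds.

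For every $\xi\in G_k$, the vector $Z(\xi-\zeta^\circ)$ lies in $E$ and is therefore orthogonal to $Z\Delta$. By \eqref{eq:minty} and \eqref{eq:lengths},
\[
\Phi(\xi-\zeta_k)=\Phi(\xi-\zeta^\circ)+\mu\varepsilon_k\ge\mu\varepsilon_k,
\]
where the inequality uses $\zeta^\circ\in G_k$. This is (iii).

\paragraph{Choosing the operator.}
After $N$ answers the method outputs $\hat x_N$. Since $\dim V\ge2N+2$, there is $e\in V$ orthogonal to $E_N$ and to $\hat x_N$ with $\|e\|^2=\varepsilon_N$. Put
\[
\zeta_\star=(x_\star,u_\star)=(\bar x_N+e,\ \bar u_N).
\]
For $\xi\in G_N$, property (iii) gives $\Phi(\xi-\zeta_\star)=\Phi(\xi-\zeta_N)-\mu\varepsilon_N\ge0$. Apply Lemma~\ref{lem:ext} with $\rho=1$ and $E=F=\R^d$. The resulting set is the graph of an affine $\mu$-strongly monotone operator $\B$ with $\I+\B$ surjective, so $\B$ is maximal.

The graph of $\B$ contains every answer, and \eqref{eq:oracle} has a unique solution. The method therefore makes the same queries and produces the same output when it is run on $(\A,\B)$. We have $u_\star\in\B x_\star$, and $-u_\star\in V^\perp=\A x_\star$ because $x_\star\in V$. Finally, (iv) gives $\|x_\star\|^2=1$ and $R^2=a_N\varepsilon_N$, so
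\[
\|\hat x_N-x_\star\|^2\ge\|e\|^2=\varepsilon_N=\frac{R^2}{a_N}.
\]
This proves Theorem~\ref{thm:lower}. \qed

\section{Optimal rate with $K$ stepsizes}\label{s:K}
Assume $M:=2\mu N\ge1$, and define
\[
\psi(t)=1+\log t,\qquad \ell_0=M^2,\qquad \ell_j=\psi(\ell_{j-1}).
\]
The sequence $\ell_j$ is nonincreasing and tends to $1$.

\begin{theorem}\label{thm:K}
As $N\to\infty$, uniformly over all $K\ge1$,
\begin{equation}\label{eq:law}
\mc E_K(N)=(1+o(1))\,\frac{\ell_K}{4\mu^2N^2}.
\end{equation}
Moreover, whenever $n_K:=\sum_{j=1}^K(1+\ell_j)<N$, the method \ref{eq:EPR} with the menu $P=\{\pi_1,\dots,\pi_K\}$ satisfies
\begin{equation}\label{eq:explicit}
\|\hat x_N-x_\star\|^2\le\frac{\ell_K\,R^2}{4\mu^2(N-n_K)^2},
\qquad\text{where}\quad \pi_j=\frac{2\mu(N-n_K)}{\ell_j\ell_{j+1}\cdots\ell_K}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:logstar}
Let $K=K(N)\ge1$. Then $\mc E_K(N)=\mc O(1/N^2)$ if and only if $K-\log^*N$ is bounded below, and $4\mu^2N^2\,\mc E_K(N)\to1$ if and only if $K-\log^*N\to\infty$.
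\end{corollary}

\paragraph{Discussion.}
The number $\ell_K$ is the asymptotic factor lost against FDR. One stepsize tuned to $N$ loses $(2+o(1))\log N$, two lose $(1+o(1))\log\log N$, and each further stepsize adds one more logarithm. Table~\ref{tab:ell} lists some values. The bound \eqref{eq:explicit} is useful at moderate $N$. For $\mu=1/2$ and $N=1000$, three stepsizes guarantee $2.43\,R^2/(4\mu^2N^2)$. On this scale, the known bounds for the accelerated Chambolle--Pock and Davis--Yin methods have leading constant $4$ \cite[Appendix~A]{FDR}, and those methods use $N$ stepsizes.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$2\mu N$ & $\ell_1$ & $\ell_2$ & $\ell_3$ & $\ell_4$ & $\ell_5$\\
\midrule
$10^3$ & 14.82 & 3.70 & 2.31 & 1.84 & 1.61\\
$10^6$ & 28.63 & 4.35 & 2.47 & 1.90 & 1.64\\
$10^{12}$ & 56.26 & 5.03 & 2.62 & 1.96 & 1.67\\
\bottomrule
\end{tabular}
\caption{The factor $\ell_K$ in Theorem~\ref{thm:K}.}\label{tab:ell}
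\end{table}

Like the stepsizes of FDR, the menu depends on $N$. Appendix~\ref{apx:horizon} shows that $\Theta(\log N)$ stepsizes are needed if the guarantee must hold at every iteration. Appendix~\ref{apx:A} shows that \eqref{eq:law} remains true when the restriction is placed on $\A$ instead of $\B$.

\subsection{Proof of Theorem~\ref{thm:K}}\label{ss:proofK}
\paragraph{Upper bound.}
Put $\pi_{K+1}=2\mu(N-n_K)$, so that $\pi_{j+1}=\ell_j\pi_j$ for $1\le j\le K$. We follow the increasing sequence $\alpha_k$ of \eqref{eq:menu} through the levels $\pi_j^2/\ell_{j-1}$, $j=1,\dots,K+1$. The first level is reached at the start, because $\pi_1\le M$ and $\alpha_0=1$.

Suppose level $j\le K$ has been reached. While $\alpha_k<\pi_j^2$, each iteration multiplies $\alpha_k$ by at least $1+4\mu/\pi_j$. Since $1/\log(1+t)\le1+1/t$ for $t>0$, the number of such iterations is at most
\[
1+\Big(1+\frac{\pi_j}{4\mu}\Big)\log\ell_{j-1}=\ell_j+\frac{\pi_{j+1}-\pi_j}{4\mu}.
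\]
After that, each iteration adds at least $4\mu\pi_j$. The next level is $\pi_{j+1}^2/\ell_j=\pi_j\pi_{j+1}$, so it is reached within $1+(\pi_{j+1}-\pi_j)/(4\mu)$ further iterations. Summing over $j$, the last level is reached within $n_K+\pi_{K+1}/(2\mu)=N$ iterations. Thus $\alpha_N\ge\pi_{K+1}^2/\ell_K$, and Theorem~\ref{thm:upper} gives \eqref{eq:explicit}.

Let $K'=\lfloor\sqrt N\rfloor$. If $K\le K'$, then $n_K\le\sqrt N(1+\ell_1)=o(N)$, and the upper bound in \eqref{eq:law} follows. If $K>K'$, then $\mc E_K(N)\le\mc E_{K'}(N)$ and $\ell_K\ge1$, so it suffices to show $\ell_{K'}\to1$. For any $\eta>0$, the map $\psi$ decreases each $t\ge1+\eta$ by at least $\eta-\log(1+\eta)>0$. Since $\ell_1=\mc O(\log N)=o(K')$, we have $\ell_{K'}<1+\eta$ for large $N$.

\paragraph{Lower bound.}
By Corollary~\ref{cor:exact}, we must bound $a_N$ for every schedule with at most $K$ distinct values. Let
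\[
r=\log M,\qquad t_0=M^2/r^4,\qquad t_j=\psi(t_{j-1}),\qquad \Omega=\sqrt{a_N}.
\]
Take $N$ so large that $r\ge\sqrt{a_0}$, $t_0\ge1$, and $r^2\le M^2/\ell_1$. If $\Omega\le r$, then $a_N\le M^2/\ell_K$ and we are done. Assume $\Omega>r$.

Project each penalty of the schedule onto the interval $[r,\Omega]$. Let $P$ be the set of projected values, and list it as $\pi_1\le\dots\le\pi_K$, with repetitions if necessary. Consider an index $k$ with $a_k>r^2$, and put $\tilde a=\max\{a_{k-1},r^2\}$. By the monotonicity properties stated after \eqref{eq:rec}, the increment does not decrease if we first replace $a_{k-1}$ by $\tilde a$ and then replace $\rho_k$ by its projection. Hence
\[
a_k-\tilde a\le4\mu(1+\mu/r)\,h_P(\tilde a).
\]
The intervals $[\tilde a,a_k]$ cover $[r^2,\Omega^2]$, and $h_P$ is nondecreasing. Therefore
\begin{equation}\label{eq:intup}
\mc I:=\int_{r^2}^{\Omega^2}\frac{da}{h_P(a)}\le4\mu N\Big(1+\frac\mu r\Big)=2M\Big(1+\frac\mu r\Big).
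\end{equation}

Set $\pi_0=r^2/\pi_1$ and $\pi_{K+1}=\Omega^2/\pi_K$. For $1\le j\le K$, we have $h_P(a)=a/\pi_j$ on $[\pi_{j-1}\pi_j,\pi_j^2]$ and $h_P(a)=\pi_j$ on $[\pi_j^2,\pi_j\pi_{j+1}]$. Integrating,
\[
\mc I=\Big(2\pi_1\log\frac{\pi_1}{r}-\pi_1\Big)+\sum_{j=2}^K\pi_j\log\frac{\pi_j}{\pi_{j-1}}+\frac{\Omega^2}{\pi_K}.
\]
The inequality $\log s\ge1-1/s$ at $s=x/(ty)$ gives $x\log(x/y)\ge x\psi(t)-ty$ for all $x,y,t>0$. With $t=\sqrt{t_0}$, it shows that the first bracket is at least $\pi_1t_1-2M/r$. With $t=t_{j-1}$, it shows that the $j$th summand is at least $\pi_jt_j-\pi_{j-1}t_{j-1}$. The sum telescopes, so
\begin{equation}\label{eq:intlow}
\mc I\ge\pi_Kt_K+\frac{\Omega^2}{\pi_K}-\frac{2M}{r}\ge2\Omega\sqrt{t_K}-\frac{2M}{r}.
\end{equation}
Together, \eqref{eq:intup} and \eqref{eq:intlow} give
\[
a_N\le\Big(1+\frac{1+\mu}{r}\Big)^2\frac{M^2}{t_K}.
\]
Finally, $\psi(t)/t$ is nonincreasing on $[1,\infty)$ and $1\le t_j\le\ell_j$, so $t_j/\ell_j$ is nondecreasing in $j$. Thus
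\[
\frac{t_K}{\ell_K}\ge\frac{t_1}{\ell_1}=1-\frac{4\log r}{1+2r}.
\]
It follows that $a_N\le(1+o(1))M^2/\ell_K$, with an error term independent of $K$. \qed

\subsection{Proof of Corollary~\ref{cor:logstar}}
Let $N$ be large and let $j_0$ be the first index with $\ell_{j_0}\le11$. Then $3<\ell_{j_0}\le11$. Put $L_0=\ell_0$ and $L_j=\log L_{j-1}$. By induction, $L_j\le\ell_j\le2L_j$ for $j\le j_0$. Indeed, if $j<j_0$, then $L_j>11/2>2\mathrm e$, and so $\ell_{j+1}\le\log(2\mathrm eL_j)\le2L_{j+1}$. Hence $3/2<L_{j_0}\le11$, which gives
\[
j_0=\log^*\ell_0+\mc O(1)=\log^*N+\mc O(1).
\]
Let $\psi^i$ denote the $i$th iterate of $\psi$ for $i\in\mathbb Z$, where $\psi^{-1}(t)=\mathrm e^{t-1}$. Then
\[
\psi^{K-j_0}(3)\le\ell_K\le\psi^{K-j_0}(11).
\]
For each $t>1$, the sequence $\psi^i(t)$ is strictly decreasing in $i$, tends to $1$ as $i\to\infty$, and tends to $\infty$ as $i\to-\infty$. So $\ell_K$ is bounded exactly when $K-j_0$ is bounded below, and $\ell_K\to1$ exactly when $K-j_0\to\infty$. Now apply \eqref{eq:law}. \qed

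\section{Convex minimization with one stepsize}\label{s:convex}
We now show that the dependence on stepsizes in Theorem~\ref{thm:lower} does not persist for subdifferentials. Fix any penalty $\rho\ge4\mu$ and let
\[
\omega_k=\rho+2k\mu,\qquad \theta_k=\frac{\rho}{\omega_k},\qquad \vartheta_k=\frac{\rho+\mu}{\omega_k+\mu}.
\]
Starting from $z_0\in\R^d$ and $p_{-1}=q_{-1}=0$, \emph{Momentum Peaceman--Rachford Splitting} computes, for $k=0,1,\dots$,
\begin{equation}\tag{MPR}\label{eq:MPR}
\begin{aligned}
s_k&=(1-\theta_k)p_{k-1}+\theta_kz_k, & \hat x_k&=\prox_{f/\rho}(s_k/\rho),\\
p_k&=s_k-\rho\hat x_k, & z_{k+1/2}&=2\omega_k\hat x_k-z_k,\\
t_k&=(1-\vartheta_k)q_{k-1}+\vartheta_kz_{k+1/2},\qquad & y_k&=\prox_{g/\rho}(t_k/\rho),\\
q_k&=t_k-(\rho+\mu)y_k, & z_{k+1}&=2(\omega_k+\mu)y_k-z_{k+1/2}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:convex}
Let $(x_\star,u_\star)$ be a primal-dual solution of \eqref{eq:min} and let $\rho\ge4\mu$. For every $N\ge0$, the iterates of \ref{eq:MPR} satisfy
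\begin{equation}\label{eq:mprrate}
\|\hat x_N-x_\star\|^2\le\frac{\|z_0-(\rho x_\star-u_\star)\|^2}{(\rho+2N\mu)^2}.
\end{equation}
Moreover, $n_0$ iterations of \ref{eq:EPR} with $P=\{\rho\}$, where $n_0$ depends only on $\rho$ and $\mu$, produce a point $z_0$ for which the numerator is at most $R^2$.
\end{theorem}

\paragraph{Discussion.}
The combined method uses only the stepsize $1/\rho$ and does not need to know $N$. After $N\ge n_0$ proximal evaluations of $g$ and $N+1$ of $f$, its error is at most
\[
\frac{R^2}{(\rho+2(N-n_0)\mu)^2}\sim\frac{R^2}{4\mu^2N^2}.
\]
By Fact~\ref{fact:lb} with $N+1$ in place of $N$, this leading constant is optimal even among methods with unrestricted stepsizes. At the same stepsize, Corollary~\ref{cor:exact} shows that every deterministic method for \eqref{eq:mi} has worst-case error at least $R^2/(1+4\mu(\rho+\mu)N)$.

\subsection{Proof of Theorem~\ref{thm:convex}}
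The following lemma shows that extrapolated subgradients still satisfy the monotonicity inequality after a weighted summation. This lets \ref{eq:MPR} imitate the growing penalties $\omega_k$ of FDR.

\begin{lemma}\label{lem:momentum}
Let $\phi$ be convex, $p_\star\in\partial\phi(x_\star)$, and $p_k\in\partial\phi(y_k)$ for $k\ge0$. Let $\lambda_k=\lambda_0+2k\mu$ with $\lambda_0\ge4\mu$. Define $\tilde p_k$ by $\lambda_0\tilde p_k=\lambda_kp_k-(\lambda_k-\lambda_0)p_{k-1}$, so that $\tilde p_0=p_0$. Then, for every $n\ge0$,
\[
\sum_{k=0}^n\lambda_k\langle y_k-x_\star,\tilde p_k-p_\star\rangle\ge0 .
\]
\end{lemma}

\begin{proof}
Let $D_k=\phi(x_\star)-\phi(y_k)+\langle p_k,y_k-x_\star\rangle\ge0$. The subgradient inequalities at $x_\star$ and, for $k\ge1$, at $y_{k-1}$ give
\[
\langle y_k-x_\star,p_k-p_\star\rangle\ge D_k,\qquad
\langle y_k-x_\star,p_k-p_{k-1}\rangle\ge D_k-D_{k-1}.
\]
We have $\lambda_0(\tilde p_k-p_\star)=\lambda_0(p_k-p_\star)+(\lambda_k-\lambda_0)(p_k-p_{k-1})$. Also $\lambda_k(\lambda_k-\lambda_0)\le\lambda_k(\lambda_k-4\mu)\le\lambda_{k-1}^2$. Hence, for $k\ge1$,
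\[
\lambda_0\lambda_k\langle y_k-x_\star,\tilde p_k-p_\star\rangle\ge\lambda_k^2D_k-\lambda_k(\lambda_k-\lambda_0)D_{k-1}\ge\lambda_k^2D_k-\lambda_{k-1}^2D_{k-1}.
\]
For $k=0$ the left side is at least $\lambda_0^2D_0$. The sum in the lemma is therefore at least $\lambda_n^2D_n/\lambda_0\ge0$.
\end{proof}

Let $\tilde g=g-\frac\mu2\|\cdot\|^2$, which is convex. The proximal optimality conditions give $p_k\in\partial f(\hat x_k)$ and $q_k\in\partial\tilde g(y_k)$. Put $p_\star=-u_\star\in\partial f(x_\star)$ and $q_\star=u_\star-\mu x_\star\in\partial\tilde g(x_\star)$, and define
\[
\tilde p_k=z_k-\omega_k\hat x_k,\qquad \tilde q_k=z_{k+1/2}-(\omega_k+\mu)y_k .
\]
By \eqref{eq:MPR}, $p_k=(1-\theta_k)p_{k-1}+\theta_k\tilde p_k$ and $q_k=(1-\vartheta_k)q_{k-1}+\vartheta_k\tilde q_k$. Lemma~\ref{lem:momentum} thus applies to $f$ with $\lambda_k=\omega_k$ and to $\tilde g$ with $\lambda_k=\omega_k+\mu$. It gives
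\[
\Sigma_n:=\sum_{k=0}^n\omega_k\langle\hat x_k-x_\star,\tilde p_k-p_\star\rangle\ge0,\qquad
\Sigma'_n:=\sum_{k=0}^n(\omega_k+\mu)\langle y_k-x_\star,\tilde q_k-q_\star\rangle\ge0 .
\]
Set $\Sigma_{-1}=\Sigma'_{-1}=0$. The errors $e_k=z_k-(\omega_kx_\star-u_\star)$ and $e_{k+1/2}=z_{k+1/2}-(\omega_kx_\star+u_\star)$ satisfy
\begin{align*}
e_k&=\omega_k(\hat x_k-x_\star)+(\tilde p_k-p_\star), &
e_{k+1/2}&=\omega_k(\hat x_k-x_\star)-(\tilde p_k-p_\star),\\
e_{k+1/2}&=(\omega_k+\mu)(y_k-x_\star)+(\tilde q_k-q_\star), &
e_{k+1}&=(\omega_k+\mu)(y_k-x_\star)-(\tilde q_k-q_\star).
\end{align*}
Taking differences of squared norms and summing gives $\|e_0\|^2=\|e_N\|^2+4\Sigma_{N-1}+4\Sigma'_{N-1}$. The first identity also gives $\|e_N\|^2\ge\omega_N^2\|\hat x_N-x_\star\|^2+2(\Sigma_N-\Sigma_{N-1})$. Therefore
\[
\|e_0\|^2\ge\omega_N^2\|\hat x_N-x_\star\|^2+2\Sigma_N+2\Sigma_{N-1}+4\Sigma'_{N-1}\ge\omega_N^2\|\hat x_N-x_\star\|^2,
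\]
which is \eqref{eq:mprrate}.

For the second claim, run \ref{eq:EPR} with $P=\{\rho\}$ and let $n_0\ge1$ be the first index with $\alpha_{n_0-1}\ge\rho^2$. Then $S_{n_0}=(x,w,\alpha_{n_0},\rho)$ with $\alpha_{n_0}\ge\rho^2$. By \eqref{eq:chain},
\[
\|\rho(x-x_\star)+(w+u_\star)\|^2\le\mc V(S_{n_0};-u_\star)\le R^2,
\]
so we may take $z_0=\rho x+w$. \qed

\section{Conclusion}
The recurrence \eqref{eq:rec} gives the exact deterministic minimax error for Problem~\eqref{eq:mi} under any restriction on the stepsizes used for $\B$. With $K$ distinct stepsizes this error is asymptotic to $\ell_KR^2/(4\mu^2N^2)$. Acceleration therefore needs an unbounded number of stepsizes, but only about $\log^*N$ of them.

The results also give a precise answer to the question in \cite{FDR} of how stepsize acceleration relates to Nesterov acceleration. For minimization, momentum at one stepsize achieves the same rate and the same leading constant. For monotone inclusions, resolvents at new stepsizes supply information that no deterministic processing of the same number of evaluations at a fixed stepsize can replace.

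Our lower bound is an oracle bound for deterministic methods that are not told $R$, in dimension proportional to $N$. We have not determined whether randomization or knowledge of $R$ changes \eqref{eq:law}.

\appendix
\section{Two variants of the oracle model}

\subsection{Unknown horizon}\label{apx:horizon}
\begin{proposition}
Suppose a deterministic method produces an output $\hat x_n$ after each of its calls $n=1,\dots,N$, and that $\|\hat x_n-x_\star\|^2\le CR^2/n^2$ for all $n\le N$ on every instance. Then on some instance it uses at least $c\log N-c'$ distinct stepsizes, where $c>0$ and $c'$ depend only on $C$ and $\mu$. Conversely, a method that does not know $N$ achieves such a guarantee, for some $C=C(\mu)$, with $\mc O(\log N)$ stepsizes.
\end{proposition}

\begin{proof}
Run the resisting oracle of Section~\ref{s:lower} for $N$ calls. Its final step can be carried out after any $n\le N$ answers, so the guarantee forces $a_n\ge n^2/C$ for all $n\le N$. By \eqref{eq:speed}, $a_n\le C_1n^2$ with $C_1=(1+2\mu)^2$. Fix an integer $\Lambda\ge2$ with $\Lambda^2\ge2CC_1$. For $1\le n\le N/\Lambda$ we get $a_{\Lambda n}-a_n\ge C_1n^2$, so some $k\in(n,\Lambda n]$ satisfies
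\[
4\mu\Big(1+\frac{\mu}{\rho_k}\Big)\min\Big\{\rho_k,\frac{C_1\Lambda^2n^2}{\rho_k}\Big\}\ge\frac{C_1n}{\Lambda}.
\]
If $n\ge8\mu^2\Lambda/C_1$, this forces $\rho_k\ge\mu$, and then $C_1n/(8\mu\Lambda)\le\rho_k\le8\mu\Lambda^3n$. Letting $n$ run through a geometric progression gives $c\log N-c'$ disjoint intervals, each containing a penalty that the method uses.

For the converse, apply the menu rule with $P=\{1,2,4,\dots\}$. For $a\ge1$, the maximum in \eqref{eq:menu} is attained at a penalty at most $\sqrt{2a}$, and $\sqrt{a/2}\le h_P(a)\le\sqrt a$. The increments of $\sqrt{\alpha_k}$ therefore lie between two positive constants, and $\alpha_n=\Theta(n^2)$. The first $N$ iterations use $\mc O(\log N)$ elements of $P$, and Theorem~\ref{thm:upper} applies at every $n$. The output $\hat x_n$ needs no extra evaluation, because it uses the same resolvent value as the next half-step for $\A$.
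\end{proof}

\subsection{Restricting the stepsizes of $\A$}\label{apx:A}
\begin{proposition}
Formula \eqref{eq:law} also holds in the model where $\B$ is known and the method makes $N$ resolvent calls to $\A$ with at most $K$ distinct stepsizes.
\end{proposition}

\begin{proof}
The upper bound follows from the menu rule with $N-1$ iterations. Replacing $N$ by $N-1$ does not increase $\ell_K$.

For the lower bound, take $x_0=u_0=0$, let $\B$ be the operator built in Section~\ref{s:lower}, and consider $\A'=\B-\mu\I$ and $\B'=\mc N_V+\mu\I$. The operator $\B'$ is fixed in advance, and $\A'$ is maximal monotone by Minty's theorem. A call to $\A'$ with penalty $\sigma>0$ is the query \eqref{eq:oracle} with $\rho=\sigma-\mu>-\mu$, which Lemma~\ref{lem:ext} allows. Run the construction with $a_0=1+\mu^2$ and the two-case form of \eqref{eq:rec}. Every query with $\rho\le0$ then falls under Case 2, and (i)--(iv) hold as before.

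The pair $(x_\star,\mu x_\star-u_\star)$ is a primal-dual solution for $(\A',\B')$. Since $x_\star\perp u_\star$, its squared norm is $(1+\mu^2)+(a_N\varepsilon_N-a_0)=a_N\varepsilon_N$. So the error is again at least $R^2/a_N$. The bound on $a_N$ in Section~\ref{ss:proofK} still applies: it needs only $a_0\le r^2$, and projecting a penalty $\rho\le0$ to $r$ increases its increment $4\mu(\rho+\mu)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AZ} H.~Abbaszadehpeivasti and M.~Zamani. On the convergence rate of the Douglas--Rachford splitting algorithm. arXiv:2509.06676, 2025.
\bibitem{ABDT} F.~Atenas, H.~H. Bauschke, M.~N. Dao, and M.~K. Tam. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428, 2025.
\bibitem{AT} A.~Auslender and M.~Teboulle. Interior gradient and proximal methods for convex and conic optimization. \emph{SIAM J. Optim.} 16, 2006.
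\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{BT} A.~Beck and M.~Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. \emph{Oper. Res. Lett.} 42, 2014.
\bibitem{Boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.} 3, 2011.
\bibitem{BR} L.~Brice\~no-Arias and F.~Rold\'an. Optimal leveraging of smoothness and strong convexity for Peaceman--Rachford splitting. arXiv:2601.12190, 2026.
\bibitem{BRT} L.~Brice\~no-Arias, F.~Rold\'an, and A.~Taylor. Douglas--Rachford algorithm with relaxed resolvents: convergence and tight linear rates. arXiv:2611.21377, 2026.
\bibitem{BLS} S.~Bubeck, Y.~T. Lee, and M.~Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.
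\bibitem{CP} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vis.} 40, 2011.
\bibitem{FDR} G.~M. Chari, U.~Jang, E.~K. Ryu, and B.~A\c{c}\i{}kme\c{s}e. Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions. arXiv:2605.08593, 2026.
\bibitem{DY} D.~Davis and W.~Yin. A three-operator splitting scheme and its optimization applications. \emph{Set-Valued Var. Anal.} 25, 2017.
\bibitem{GOSB} T.~Goldstein, B.~O'Donoghue, S.~Setzer, and R.~Baraniuk. Fast alternating direction optimization methods. \emph{SIAM J. Imaging Sci.} 7, 2014.
\bibitem{Guler} O.~G\"uler. New proximal point algorithms for convex minimization. \emph{SIAM J. Optim.} 2, 1992.
\bibitem{Guttel} S.~G\"uttel. \emph{Rational Krylov Methods for Operator Functions}. PhD thesis, TU Bergakademie Freiberg, 2010.
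\bibitem{JSY} Z.~Jia, Y.~Shehu, and Y.~Yao. Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643, 2026.
\bibitem{Kim} D.~Kim. Accelerated proximal point method for maximally monotone operators. \emph{Math. Program.} 190, 2021.
\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{Lieder} F.~Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.} 15, 2021.
\bibitem{LM} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 1979.
\bibitem{LT} D.~A. Lorenz and Q.~Tran-Dinh. Non-stationary Douglas--Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence. arXiv:1801.03765, 2018.
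\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{SCS} B.~O'Donoghue, E.~Chu, N.~Parikh, and S.~Boyd. Conic optimization via operator splitting and homogeneous self-dual embedding. \emph{J. Optim. Theory Appl.} 169, 2016.
\bibitem{PR} J.~Park and E.~K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. \emph{ICML}, 2022.
\bibitem{PSB} P.~Patrinos, L.~Stella, and A.~Bemporad. Douglas--Rachford splitting: complexity estimates and accelerated variants. \emph{IEEE CDC}, 2014.
\bibitem{Penzl} T.~Penzl. A cyclic low-rank Smith method for large sparse Lyapunov equations. \emph{SIAM J. Sci. Comput.} 21, 2000.
\bibitem{RTBG} E.~K. Ryu, A.~B. Taylor, C.~Bergeling, and P.~Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. \emph{SIAM J. Optim.} 30, 2020.
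\bibitem{Schweppe} F.~C. Schweppe. Recursive state estimation: unknown but bounded errors and system inputs. \emph{IEEE Trans. Automat. Control} 13, 1968.
\bibitem{OSQP} B.~Stellato, G.~Banjac, P.~Goulart, A.~Bemporad, and S.~Boyd. OSQP: an operator splitting solver for quadratic programs. \emph{Math. Program. Comput.} 12, 2020.
\end{thebibliography}

\end{document}
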